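\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{Test}{Concave optimal transport test}

\title{Root-$n$ Fluctuations of Concave Optimal Transport\\ for Uniform Data on the Sphere and the Torus}
\author{Claude}
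\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the empirical optimal transport (OT) cost of uniformly distributed data on the two-dimensional sphere and the flat two-dimensional torus. The ground cost is the geodesic distance raised to a power $p\in(0,1)$. The expected cost is of order $n^{-p/2}$, so the dual potentials do not form a Donsker class. We prove that the variance is nevertheless of exact order $1/n$, for one sample and for two samples of equal size. Every weak limit point of the centred cost, scaled by $\sqrt n$, is non-degenerate. We determine the exponent of its upper tail and show that it is not infinitely divisible, hence neither normal nor a weighted sum of independent chi-squared variables. Uniqueness of the limit point is left open. We also show that the expected mass which an optimal plan moves farther than $\ell$ is of exact order $1/(\sqrt n\,\ell)$, for all $\ell$ between $n^{-1/2}$ and a small constant. Finally, the associated test of uniformity detects contamination by any fixed distribution at the parametric rate. The proofs rest on a multiscale argument which bounds, uniformly in $n$, the current that short routes can carry at little extra cost.
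\end{abstract}

\section{Introduction}

For probability measures $\mu,\nu$ on a compact metric space $(\X,\rho)$ and an exponent $p>0$, the optimal transport (OT) cost is
\[
OT_p(\mu,\nu):=\min_{\pi}\int_{\X\times\X}\rho(x,y)^p\,d\pi(x,y),
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. Let $\hat\mu_n$ be the empirical measure of $n$ independent observations from $\mu$. The behaviour of a goodness of fit test based on $OT_p(\hat\mu_n,\mu)$ depends on the fluctuations of this statistic.

On the circle and for $p=1$, Hundrieser, Klatt and Munk \cite{HKM} showed that these fluctuations are of order $n^{-1/2}$, with a non-Gaussian limit, and used this to test uniformity. They named other powers of the geodesic distance and spheres of higher dimension as open directions. Their argument uses an explicit formula for the cost. More generally, non-degenerate root-$n$ limits under the null hypothesis have been obtained when the dual potentials form a Donsker class \cite{HKSM}, for example on finite spaces \cite{SM} and on an interval with $1/2<p<1$ \cite{GT}.

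On a surface the available results point in the opposite direction. For $p>1$ and a regular measure, the central limit theorem for the centred cost degenerates under the null hypothesis \cite{dBL,survey}. The smaller fluctuations of the quadratic cost on flat tori were identified recently by Feng and Mordant \cite{FM}, and the first-order asymptotics for $p\ge1$ in dimension two by Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT}. For $p<1$ the expected cost is of order $n^{-p/2}$ \cite{BB,FG}, which rules out the Donsker approach. The Efron--Stein inequality bounds the variance by $C/n$. We are not aware of a matching lower bound under the null hypothesis for any power cost and any positive density on a connected manifold of dimension at least two.

In this work we prove such a bound for every $p\in(0,1)$, when $\mu$ is the uniform distribution on $S^2$ or on $S^1\times S^1$. More precisely, the sequence
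\[
\sqrt n\,\big(OT_p(\hat\mu_n,\mu)-\E\,OT_p(\hat\mu_n,\mu)\big)
\]
is tight, and each of its weak limit points $Z$ satisfies
\begin{equation}\label{eq:intro}
0<\Var Z\le\frac{\sigma^2}{2},\qquad \lim_{x\to\infty}\frac{\log\Prb(Z>x)}{x^2}=-\frac1{2\sigma^2}.
\end{equation}
Here $\sigma^2$ is the largest variance under $\mu$ of a function with $p$-H\"older constant at most one (Theorem~\ref{thm:main}). Thus the root-$n$ scale and the non-normality seen on the circle persist on these surfaces, although the centring diverges like $n^{(1-p)/2}$. We do not prove that the limit point is unique.

The reason can be seen in the optimal plan $\hat\pi_n$. Theorem~\ref{thm:plan} states that
\begin{equation}\label{eq:introplan}
\E\,\hat\pi_n(\rho>\ell)\asymp\frac1{\sqrt n\,\ell}\qquad\text{for } n^{-1/2}\le\ell\le c .
\end{equation}
In particular, a mass of order $n^{-1/2}$ travels over macroscopic distances. The exponent in \eqref{eq:introplan} is the best that any invariant matching of two planar Poisson processes can attain \cite{HPPS}; see \cite{HJW} for matchings that minimise power costs. Both results also hold for two independent samples of equal size, that is, for random bipartite matching. As an application, the test that rejects uniformity for large values of $OT_p(\hat\mu_n,\mu)$ is consistent against contamination by a fixed distribution whenever the contaminated fraction is of larger order than $n^{-1/2}$ (Theorem~\ref{thm:test}). The triangle inequality gives only $n^{-p/2}$.

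The difficulty is to exclude that a macroscopic imbalance of the sample is absorbed almost for free by rearranging many short routes. In natural units, the routes of each dyadic length could carry a current of order one, and there are about $\log n$ such lengths. We show that their joint capacity $K$ stays bounded. If $K$ were large over a range of scales, the optimal potential would be nearly flat there. Few routes of those lengths would then be used, and $K$ could grow by at most a multiple of $K^{-2/5}$ per scale. On the other hand, sampling noise reduces $K$ by about $K^{-1/3}$ in every $O(\log K)$ scales. Hence $K$ never becomes large.

Several tools are borrowed. The erosion of a large stiffness by two-dimensional noise is the Imry--Ma mechanism \cite{AW}, which we implement with thin rectangles in the spirit of \cite{LS,DW}. The $L^1$-contraction in Lemma~\ref{lem:U} follows the method of \cite{BS}; see \cite{JKT} for a version in OT. The final change of measure is akin to \cite{Cha}. For \eqref{eq:introplan} we adapt the proof in \cite{AST} of the lower bound of \cite{AKT}.

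The paper is organised as follows. Section~\ref{sec:rep} introduces truncated and tilted versions of the dual problem. Section~\ref{sec:key} proves the uniform bound on $K$. Section~\ref{sec:limits} contains the results on fluctuations and plans, Section~\ref{sec:test} treats the test, and Section~\ref{sec:out} lists open questions.

\section{Concave Optimal Transport: Truncation and Tilting}\label{sec:rep}

Throughout, $\X$ is the unit sphere $S^2\subset\R^3$ or the product of unit circles $S^1\times S^1\subset\R^4$, with geodesic distance $\rho$ and uniform distribution $\mu$. We fix $p\in(0,1)$. Constants $c,C>0$ depend only on $p$ and may change from line to line. Differences of points and of tangent vectors are taken in the ambient space. We abbreviate $\rho=\rho(x,y)$ and $[f](x,y):=f(x)-f(y)$.

Let $\Hc:=\{f:[f]\le\rho^p\}$. For a signed measure $h$ of total mass zero we write $\|h\|:=\sup_{f\in\Hc}\ip hf$, and $|h|_{TV}$ for its total variation norm. Integrable functions are identified with measures through $\mu$. Since $\rho^p$ is a metric, $OT_p(\nu,\nu')=\|\nu-\nu'\|$. Let $X_1,\dots,X_N\sim\mu$ be independent, fix signs $\varepsilon_i\in\{\pm1\}$, and put
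\[
\xi:=\frac1{\sqrt N}\sum_{i=1}^N\varepsilon_i(\delta_{X_i}-\mu),\qquad T:=\|\xi\| .
\]
With $N=n$ positive signs, $T=\sqrt n\,OT_p(\hat\mu_n,\mu)$. With $n$ signs of each kind, $T=\sqrt{n/2}\,OT_p(\hat\mu_n,\hat\mu_n')$ for two independent empirical measures. Maximisers are always chosen measurably.

We use two elementary facts repeatedly.
\begin{itemize}
\item[\textbf{(S)}] The isometry group of $\X$ is transitive, and the stabiliser of a point acts on its tangent plane through a group containing the symmetries of a square. Hence an invariant finite signed measure is a multiple of $\mu$. An invariant measure with values in tangent vectors vanishes, and one with values in $2$-tensors is a multiple of $\mathrm{Id}\,\mu$.
\item[\textbf{(B)}] If each of $Y_1,\dots,Y_k$ changes by at most $D/\sqrt N$ when one observation is changed, then $\E\max_j(Y_j-\E Y_j)\le D\sqrt{\log k}$ \cite{BLM}.
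\end{itemize}

For $L\le1$ let $k_L(x,y)$ be proportional to $k(\rho/L)$, with $\int k_L(x,y)\,d\mu(y)=1$. Here $k\geq0$ is a fixed smooth profile, equal to one near zero and supported in $[0,1)$. The integral operators $P_L$ with these kernels are self-adjoint and commute. For $L\le1/2$ put $\Delta_L:=P_L-P_{2L}$. Integration in polar coordinates gives a smooth radial vector field $w_L(\cdot,y)$, supported within distance $2L$ of $y$, such that
\begin{equation}\label{eq:w}
\dv w_L(\cdot,y)=k_L(\cdot,y)-k_{2L}(\cdot,y),\qquad |\nabla^jw_L(\cdot,y)|\le CL^{-1-j}\quad(j=0,1,2).
\end{equation}

\subsection{Truncated Costs}

The OT cost for the truncated ground cost $\min(\rho,\ell)^p$ and its mean are
\[
F_\ell:=\max\{\ip\xi f: f\in\Hc,\ |f|\le\ell^p/2\},\qquad e(\ell):=\E F_\ell .
\]
In this problem mass may be left unmatched at the price $\ell^p/2$. The function $U$ in the next lemma is a regularised version of the unmatched mass. Fix a power of two $\gamma$ with $2\gamma^p\le1/4$.

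\begin{lemma}\label{lem:U}
For $\ell\le8$ and $\eta>0$ there is a random $U\in L^1(\mu)$ such that, for every maximiser $f$ of $F_\ell$ and all $L\le1$,
\begin{equation}\label{eq:U}
F_{2\ell}-F_\ell\le\ell^p\|U\|_1+\eta,\qquad
\frac{\ell^p}4\|U\|_1\le\ip U{P_{\gamma\ell}^2f}+\eta,\qquad
\E\|P_LU\|_2^2\le\frac C{L^2}.
\end{equation}
Consequently, for all $\ell>0$,
\begin{equation}\label{eq:tail}
0\le \E T-e(\ell)\le C\ell^{p-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\vartheta(t):=(2t/\ell^p)^q$ for a large even integer $q$. The functional $\ip\xi g-\int\vartheta(g)\,d\mu$ has a unique maximiser $g$ on $\Hc$. With $U:=\vartheta'(g)$, optimality gives
\begin{equation}\label{eq:VI}
\ip{\xi-U}{\tilde g-g}\le0\qquad\text{for all }\tilde g\in\Hc .
\end{equation}
Thus $U$ has total mass zero and $\|\xi-U\|=\ip{\xi-U}g$. By uniqueness and (S), $\E U=0$.

Let $g',U'$ be associated in the same way with another measure $\xi'$ of mass zero, and let $u$ be $g-g'$ truncated to $[-t,t]$. The function $g-u$ is the pointwise median of $g-t,\,g',\,g+t$, so it lies in $\Hc$. Likewise $g'+u\in\Hc$. Inserting these functions in \eqref{eq:VI} yields $\ip{U-U'}u\le\ip{\xi-\xi'}u$. Since $\vartheta'$ is increasing, dividing by $t$ and letting $t\to0$ gives
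\[
\|U-U'\|_1\le|\xi-\xi'|_{TV}.
\]
Changing one observation therefore moves $P_LU$ by at most $C/(L\sqrt N)$ in $L^2(\mu)$. The Efron--Stein inequality gives the third claim in \eqref{eq:U}.

The choice $\xi'=0$ shows $\|U\|_1\le2\sqrt N$. As $g\in\Hc$, this forces $\|g\|_\infty\le\ell^p/2+o(1)$ for $q\to\infty$, uniformly in the sample. Hence $\ip\xi g\le F_\ell+o(1)$. Moreover, $\vartheta'\to0$ locally uniformly on $(-\ell^p/2,\ell^p/2)$, so $\ip Ug\ge\frac12\ell^p\|U\|_1-o(1)$. For large $q$ we obtain
\[
\|\xi-U\|+\tfrac12\ell^p\|U\|_1\le F_\ell+\eta .
\]
The first claim follows from $F_{2\ell}\le\|\xi-U\|+\ell^p\|U\|_1$. The second follows from $F_\ell\le\|\xi-U\|+\ip Uf$ and $\|f-P_{\gamma\ell}^2f\|_\infty\le\ell^p/4$.

Finally, $\ip U{P_{\gamma\ell}^2f}\le\ell^p\|P_{\gamma\ell}U\|_2$. Letting $\eta\to0$ in \eqref{eq:U} gives $e(2\ell)-e(\ell)\le C\ell^{p-1}$. Since $F_\ell=T$ for $\ell\ge8$, summation proves \eqref{eq:tail}.
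\end{proof}

\subsection{Tilted Costs}

A \emph{scale} is a power of two not exceeding a small constant $\ell_1=\ell_1(p)$. Sums with an index $\ell'$ or $L$ run over scales. Put
\[
\kappa:=\frac{1-2^{-p}}4,\qquad s_\ell:=\kappa\ell^{p-1},\qquad\theta:=\frac{s_{2\ell}}{s_\ell}=2^{p-1},\qquad D_\ell:=\{\rho\le2\ell\}\subset\X^2 .
\]
Note that $2s_\ell\rho\le(1-2^{-p})\rho^p$ on $D_\ell$. For a continuous kernel $B$ on $D_\ell$ with $|B|\le2\rho$ define
\begin{gather*}
\Fc_\ell(B):=\{\varphi:\ |\varphi|\le\ell^p/2,\ [\varphi]\le\rho^p-s_\ell B\text{ on }D_\ell\},\\
F_\ell(B):=\max_{\varphi\in\Fc_\ell(B)}\ip\xi\varphi,\qquad H_\ell(B):=\frac{F_\ell-F_\ell(B)}{s_\ell}.
\end{gather*}
We call $H_\ell(B)$ the \emph{price of the tilt} $B$. The set $\Fc_\ell(B)$ contains $0$ and lies in $2\Hc$. The function $H_\ell$ is convex, and $H_\ell(0)=0$.

Let $r\le\ell$ be scales. On $D_\ell\setminus D_r$ we have $\rho^p-s_\ell B\ge2^{-p}\rho^p\ge r^p$. Hence
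\begin{equation}\label{eq:mono}
\Fc_r\big(\tfrac{s_\ell}{s_r}B\big)\subset\Fc_\ell(B),\qquad s_\ell H_\ell(B)\le s_rH_r\big(\tfrac{s_\ell}{s_r}B\big)+F_\ell-F_r .
\end{equation}
With $\alpha_\ell:=(F_\ell-F_{\ell/2})/s_\ell\geq0$, convexity gives
\begin{equation}\label{eq:step}
H_\ell(B)\le\theta^{-1}H_{\ell/2}(\theta B)+\alpha_\ell\le H_{\ell/2}(B)+\alpha_\ell .
\end{equation}
These inequalities hold for every sample and every $B$. We write $a_\ell:=\E\alpha_\ell$. By \eqref{eq:tail}, $a_\ell\le C$.

The relevant tilts are approximately linear. Let $\Vc_\ell$ be the set of tangent vector fields with $|b|\le1$ and $|b(x)-b(y)|\le(\rho/\ell)^p$, and put $B_b(x,y):=b(x)\cdot(x-y)$. Let $\Bc_\ell$ consist of the continuous kernels on $D_\ell$ such that
\[
|B|\le\rho\qquad\text{and}\qquad|B-B_b|\le\rho\,(\rho/\ell)^p\quad\text{for some }b\in\Vc_\ell .
\]
We call such a $b$ a \emph{field of} $B$. The classes $\Bc_\ell$ are convex and symmetric, and $\Bc_\ell\subset\Bc_r$ by restriction when $r\le\ell$. If $b\in\eta\Vc_\ell$ and $|B-B_b|\le\eta\rho(\rho/\ell)^p$ on $D_\ell$, then $B\in3\eta\Bc_\ell$. Define
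\[
K_\ell:=\sup_{B\in\Bc_\ell}\E H_\ell(B),\qquad S_\ell:=\sup_{B\in\Bc_\ell}H_\ell(B),\qquad K^*_\ell:=\E S_\ell .
\]
From $|\xi|_{TV}\le2\sqrt N$ and \eqref{eq:step} we get
\begin{equation}\label{eq:crude}
0\le K_\ell\le K_\ell^*\le\sqrt N\ell/\kappa,\qquad K_\ell\le K_{\ell/2}+a_\ell\le K_{\ell/2}+C .
\end{equation}
This gives only $K_\ell=O(\log N)$. Removing the logarithm is the task of Section~\ref{sec:key}.

A \emph{plan} on $D_r$ is a finite nonnegative measure $\pi$. Its divergence is defined by $\ip{\partial\pi}f:=\int[f]\,d\pi$, and its cost is
\[
\Cc_r(\pi):=\int\rho^p\,d\pi+\tfrac12r^p|\xi-\partial\pi|_{TV}.
\]

\begin{lemma}\label{lem:dual}
For every continuous $B$ with $|B|\le2\rho$ we have $F_r(B)=\inf_\pi\{\Cc_r(\pi)-s_r\int B\,d\pi\}$. For deterministic $B$, near-minimisers can be chosen measurably and with bounded mass. Moreover, every plan on $D_r$ satisfies
\begin{equation}\label{eq:current}
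\sup_{B\in\Bc_r}\int B\,d\pi\le S_r+\frac{\Cc_r(\pi)-F_r}{s_r}.
\end{equation}
\end{lemma}

\begin{proof}
The inequality ``$\le$'' follows from $\ip\xi\varphi=\int[\varphi]\,d\pi+\ip{\xi-\partial\pi}\varphi$, and it implies \eqref{eq:current}. For the converse, apply the minimax theorem on the compact convex set $\Phi:=\{\varphi\in2\Hc:|\varphi|\le r^p/2\}$:
\[
F_r(B)=\inf_\pi\Big\{\int(\rho^p-s_rB)\,d\pi+\max_{\varphi\in\Phi}\ip{\xi-\partial\pi}\varphi\Big\}.
\]
The maximum is the OT cost between the positive and negative parts of $\xi-\partial\pi$ for the metric $\min(2\rho^p,r^p)$. Add to $\pi$ the restriction of an optimal coupling to $\{2\rho^p<r^p\}$, and use $\rho^p-s_rB\le2\rho^p$. This proves ``$\ge$''.

A plan that is nearly optimal for one sample stays so for all nearby samples, once the $N$ short links between old and new positions are added. Compactness of $\X^N$ gives the claim on selection.
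\end{proof}

By \eqref{eq:current}, $K_r^*$ bounds the current, averaged over distances of order $r$, of every nearly optimal plan. The last lemma of this section shows that the errors caused by cutting and pasting potentials belong to multiples of $\Bc_r$.

\begin{lemma}\label{lem:glue}
Let $r\le L\le1$. For $z\in\X$ let $\beta_z$ be supported within distance $2L$ of $z$, with $|\nabla^j\beta_z|\le CL^{-2-j}$ for $j=1,2$. Let $\varphi_z\in2\Hc$ with $|\varphi_z|\le r^p$, both families being measurable in $z$. Then
\[
E(x,y):=\int[\beta_z](x,y)\,\varphi_z(y)\,d\mu(z)\quad\text{belongs to}\quad C\,\frac{r^p}L\,\Bc_r .
\]
\end{lemma}

\begin{proof}
Put $b:=\int\varphi_z\nabla\beta_z\,d\mu(z)$. For given $x,y$, only a set of $z$ of measure $CL^2$ contributes. Hence $|b|\le Cr^p/L$ and
\[
|b(x)-b(y)|\le C\frac{\rho^p}L+C\frac{r^p}L\min\Big(1,\frac\rho L\Big)\le C\frac{r^p}L\Big(\frac\rho r\Big)^p .
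\]
On $D_r$, Taylor's formula gives $|E-B_b|\le Cr^p\rho^2/L^2+C\rho^{1+p}/L\le C(r^p/L)\rho(\rho/r)^p$.
\end{proof}

\section{A Uniform Bound on the Price of a Tilt}\label{sec:key}

\subsection{Slowly Varying Tilts}

We first show that a slowly varying tilt is paid for in proportion to its mean size, even if it depends on the sample. It is essential that $K_r$ appears below with coefficient one.

\begin{lemma}\label{lem:hom}
There is $\delta_0>0$ such that, if $\ell_1$ is small enough, all scales $r=\delta\ell$ with $\delta\le\delta_0$ satisfy
\[
\E\sup_{(B,b)}\Big\{H_\ell(B)-K_r\int|b|\,d\mu\Big\}\le\sum_{r<\ell'\le\ell}a_{\ell'}+C(\delta^{p/2}+\ell^2)(1+K_r^*).
\]
The supremum runs over $B\in\Bc_\ell$ and fields $b$ of $B$.
\end{lemma}

\begin{proof}
Put $L:=\sqrt\delta\,\ell$ and $\eta:=C_1(\delta^{p/2}+\ell^2)$ with a large constant $C_1$. We choose $\delta_0$ and $\ell_1$ so that $2\eta\le1-\theta$.

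\emph{Step 1: a local problem.} Let $\Gamma$ be the compact convex set of pairs $(\varphi,b)$ with $b\in\Vc_\ell$ and $\varphi\in\Fc_r(B_b-\rho(\rho/\ell)^p)$. For a tangent vector $v$ at $z$ with $|v|\le1$ define
\[
\Psi(z,v):=\E\max\{\ip\xi{k_L(\cdot,z)\varphi}:(\varphi,b)\in\Gamma,\ b(z)=v\}.
\]
This function is invariant under isometries and concave in $v$. Inserting a maximiser of $F_r(B_{b_0})$ shows, for every deterministic $b_0\in\Vc_\ell$, that
\begin{equation}\label{eq:ref}
\int\Psi(z,b_0(z))\,d\mu(z)\ge\E F_r(B_{b_0})\ge e(r)-s_rK_r .
\end{equation}
The first inequality with $b_0=0$ gives $\Psi(z,0)\ge e(r)$. We claim that, with $q:=C\ell^2$,
\begin{equation}\label{eq:Psi}
\Psi(z,(1-q)v)\ge e(r)-s_rK_r|v|\qquad(|v|\le1).
\end{equation}
By concavity it suffices to treat $|v|=1$. On the torus, apply \eqref{eq:ref} to the parallel field through $v$ and use concavity. On the sphere, $\Psi(z,v)=\Psi(|v|)$ is concave and nonincreasing in $|v|$. The eastward unit field, damped linearly within distance $C\ell$ of the poles, belongs to $\Vc_\ell$ and has unit length outside a set of measure $q$. For this field the left side of \eqref{eq:ref} is at most $(1-q)\Psi(1)+q\Psi(0)\le\Psi(1-q)$. This proves \eqref{eq:Psi}.

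\emph{Step 2: pasting.} For deterministic $b\in\Vc_\ell$ let
\[
Y(b):=\inf_{E\in\eta\Bc_r}H_r(B_b+E).
\]
Let $(\varphi_z,b_z)$ attain the maximum in $\Psi(z,(1-q)b(z))$, and set
\[
\varphi:=\int k_L(\cdot,z)\varphi_z\,d\mu(z),\qquad\bar b:=\int k_L(\cdot,z)b_z\,d\mu(z).
\]
Then $|\varphi|\le r^p/2$, and on $D_r$
\[
[\varphi]\le\rho^p-s_r\big(B_{\bar b}-\rho(\rho/\ell)^p\big)+\int[k_L(\cdot,z)](x,y)\,\varphi_z(y)\,d\mu(z).
\]
By Lemma~\ref{lem:glue} the last term lies in $C\sqrt\delta\,s_r\Bc_r$. Furthermore $|\bar b-b|\le q+2\delta^{p/2}$, and the increments of $b$ and $\bar b$ are at most $C(\rho/L)^p=C\delta^{p/2}(\rho/r)^p$. Hence $\varphi\in\Fc_r(B_b+E)$ for some $E\in\eta\Bc_r$, provided $C_1$ is large. Since $\E\ip\xi\varphi=\int\Psi(z,(1-q)b(z))\,d\mu(z)$, inequality \eqref{eq:Psi} gives
\[
\E Y(b)\le K_r\int|b|\,d\mu .
\]

\emph{Step 3: all tilts at once.} Discretising the values on a $cL$-dense subset of $\X$ gives a $\delta^{p/2}$-net $\mathcal N\subset\Vc_\ell$ for the uniform norm with $\log|\mathcal N|\le CL^{-2}\log(2/\delta)$. One observation changes $Y(b)$ by at most $Cr/\sqrt N$. By (B),
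\begin{equation}\label{eq:net}
\E\max_{b'\in\mathcal N}\Big\{Y(b')-K_r\int|b'|\,d\mu\Big\}\le C\sqrt{\delta\log(2/\delta)}\le C\delta^{p/2}.
\end{equation}
Given $B\in\Bc_\ell$ with field $b$, let $b'\in\mathcal N$ be closest to $b$. Then $B_{b'}-B\in\eta\Bc_r$. Each kernel in the definition of $Y(b')$ thus has the form $B+E'$ with $E'\in2\eta\Bc_r$. By convexity,
\[
H_r(\theta B)\le\theta H_r(B+E')+(1-\theta)H_r\big(-\tfrac\theta{1-\theta}E'\big)\le\theta H_r(B+E')+2\theta\eta S_r .
\]
Together with \eqref{eq:step} this yields $H_\ell(B)\le Y(b')+2\eta S_r+\sum_{r<\ell'\le\ell}\alpha_{\ell'}$. The lemma follows from \eqref{eq:net} and $\int|b'|\,d\mu\le\int|b|\,d\mu+\delta^{p/2}$.
\end{proof}

For a fixed small $\delta$ and small $\ell_1$, the lemma gives $K_\ell^*\le K_{\delta\ell}+\frac12K^*_{\delta\ell}+C$. We fix $\ell_1$ accordingly. Since $K_\ell^*\to0$ as $\ell\to0$, iteration shows
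\begin{equation}\label{eq:star}
K_\ell^*\le2\sup_{r<\ell}K_r+C .
\end{equation}

\subsection{Sampling Noise Lowers the Price}

A tilt can be modified by a gradient so as to profit from the noise. On rectangles that are thin in the direction of the tilt, this hardly changes its mean size.

\begin{lemma}\label{lem:gain}
There is an integer $m=m(p)$ with the following property. If $\tau$ is a sufficiently small power of two, $R$ is a scale and $r:=\tau^mR\ge N^{-1/2}$, then
\[
K_R\le K_r-c\sqrt\tau+C\tau^2(1+K_r^*)+2\sum_{r<\ell'\le R}a_{\ell'} .
\]
\end{lemma}

\begin{proof}
Let $m_0:=\lceil4/p\rceil$, $R':=\tau^{m_0}R$, $\ell:=\tau R'$ and $r:=\tau^{m_0}\ell$. Fix a deterministic $B\in\Bc_R$ with field $b$. Choose at least $c/R'^2$ disjoint balls of radius $2R'$. In the ball with centre $z$ use normal coordinates in which $b(z)=(|b(z)|,0)$. Divide the square $[0,R']^2$ into $1/\tau$ rectangles of size $\ell\times R'$. On each rectangle place a translate $\psi_i$ of
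\[
c_0\,\ell\,\zeta(x_1/\ell,\,x_2/R'),
\]
where $\zeta\ne0$ is a fixed smooth function supported in $(0,1)^2$ and $c_0>0$ is small. Put $\psi:=\sum_i\sign\ip\xi{\psi_i}\,\psi_i$.

The variance of $\ip\xi{\psi_i}$ is of order $\ell^3R'$. Since $N\ell R'\ge1$, its fourth moment is at most $C(\ell^3R')^2$. Hence $\E|\ip\xi{\psi_i}|\ge c(\ell^3R')^{1/2}$. There are at least $c/(\ell R')$ rectangles, so
\begin{equation}\label{eq:profit}
\E\ip\xi\psi\ge c\sqrt\tau .
\end{equation}

On each square, $|\nabla\psi|\le1/2$, $|\partial_2\psi|\le\tau$, and $\partial_1\psi$ has Euclidean average zero. The Euclidean average of $|(t+\partial_1\psi,\partial_2\psi)|$ is a convex function of $t\in[0,1]$. It is at most $1$ at $t=0$. It is at most $1+\tau^2$ at $t=1$, because $|(1+\partial_1\psi,\partial_2\psi)|\le1+\partial_1\psi+(\partial_2\psi)^2$. On the square, the metric and the field $b$ differ from their values at $z$ by $O(\tau^2)$. Outside the squares $|b+\nabla\psi|\le1$. Therefore
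\begin{equation}\label{eq:size}
\int|b+\nabla\psi|\,d\mu\le1+C\tau^2 .
\end{equation}

We have $|\nabla\psi|\le Cc_0$ and $|\nabla^2\psi|\le Cc_0/\ell$. For small $c_0$, the kernel $B':=\theta(B+[\psi])$ therefore satisfies $|B'|\le\rho$ on $D_R$ and belongs to $\Bc_\ell$, with field $\theta(b+\nabla\psi)$. If $\varphi\in\Fc_{R/2}(B')$, then $\varphi\in\Fc_R(B+[\psi])$ by \eqref{eq:mono}. Since $|\psi|\le R$, we also have $|\varphi+s_R\psi|\le R^p/2$. Thus $\varphi+s_R\psi\in\Fc_R(B)$. Using \eqref{eq:step} and $\theta^{-1}\le2$, we obtain
\[
H_R(B)\le\alpha_R+\theta^{-1}H_{R/2}(B')-\ip\xi\psi\le\theta^{-1}H_\ell(B')-\ip\xi\psi+2\sum_{\ell<\ell'\le R}\alpha_{\ell'} .
\]
Now take expectations and apply Lemma~\ref{lem:hom} with $\delta=\tau^{m_0}$, for which $\delta^{p/2}+\ell^2\le2\tau^2$. The claim follows from \eqref{eq:profit} and \eqref{eq:size}.
\end{proof}

\subsection{A High Price Suppresses Long Routes}

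\begin{lemma}\label{lem:rigid}
Let $M$ be sufficiently large, depending only on $p$, and let $R$ be a scale with $M^{2/(1-p)}R\le\ell_1$. Suppose that $K_\ell\ge M/2$ and $K_\ell^*\le3M$ for all scales $\ell\in[R/M,\,M^{2/(1-p)}R]$. Then $a_{2R}\le CM^{-2/5}$.
\end{lemma}

\begin{proof}
Choose scales $r$ and $L_1$ within a factor two of $M^{-1/10}R$ and $M^{1/2}R$, respectively.

\emph{Step 1: a cheap plan with a large current.} By \eqref{eq:tail} there is a constant $A\ge1$ with $\E T-e(r)\le As_r/12$. Choose a scale $r_1$ such that $t:=s_{r_1}/s_r$ satisfies $A\le Mt\le2A$. Then $cMr\le r_1\le M^{1/(1-p)}r$. By assumption there is a deterministic $B\in\Bc_{r_1}$ with $\E H_{r_1}(B)\ge M/3$. Inequality \eqref{eq:mono} gives $\E H_r(tB)\ge tM/4$.

By Lemma~\ref{lem:dual}, choose a random plan $\pi$ on $D_r$ with
\[
\Cc_r(\pi)-s_rt\int B\,d\pi\le F_r(tB)+s_rt .
\]
Put $I:=\E\int B\,d\pi$ and $\Sigma:=\E\sup_{B'\in\Bc_r}\int B'\,d\pi$, so that $I\le\Sigma<\infty$. Then
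\[
0\le\frac{\E\,\Cc_r(\pi)-e(r)}{s_r}\le t\Big(I+1-\frac M4\Big)\le t\Sigma .
\]
By \eqref{eq:current}, $\Sigma\le3M+t\Sigma$. As $t\le1/2$ for large $M$, we conclude that
\begin{equation}\label{eq:plan}
I\ge M/5,\qquad\Sigma\le6M,\qquad\E\,\Cc_r(\pi)\le e(r)+Cs_r,\qquad\E\int\rho^2\,d\pi\le CMr .
\end{equation}
The last bound holds because $\rho^2/(2r)\in\Bc_r$.

Apply $P_{L_1}$ componentwise to a field of $B$, and let $b$ be the tangential part of the result. Then $|b|\le1$ and $|\nabla^jb|\le CL_1^{-j}$ for $j=1,2$. Both $L_1/r_1$ and $r/L_1$ are at most $CM^{-2/5}$, so $B-B_b\in CM^{-2p/5}\Bc_r$. Hence $\E\int B_b\,d\pi\ge M/6$.

\emph{Step 2: symmetrisation.} Let $O$ be a Haar distributed isometry, independent of the sample $X$. Replace $\pi(X)$ by $O_*\pi(O^{-1}X)$ and $b$ by $O_*b$. The bounds of Step 1 are unchanged, and the law of $(\xi,\pi,b)$ is now invariant. Since the original field was deterministic, (S) gives
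\begin{equation}\label{eq:meanzero}
\E[b(x)\mid X]=0\qquad\text{for all }x .
\end{equation}
For $(x,y)\in D_r$ let $\mathbf z:=\exp_y^{-1}x$, and let $\mathbf b$ be the parallel transport of $b(x)$ to $y$. Since $\mathbf z\cdot\mathbf b=B_b+O(\rho^2)$ and $r\le M^{-2}$, we have
\[
J:=\E\int\mathbf z\cdot\mathbf b\,d\pi\ge M/7 .
\]

\emph{Step 3: oscillating potentials are expensive.} For deterministic $g\in\Hc$ with $|g|\le R^p/2$ put
\[
W(g):=\max\{\ip\xi f:f\in\Hc,\ |f-g|\le r^p/2\}.
\]
We claim that, for every scale $L\in[\gamma R,L_1]$,
\begin{equation}\label{eq:W}
\E W(g)\le e(r)+Cs_r-c\,\frac ML\int\big(|\Delta_Lg|-Cr^p\big)_+\,d\mu .
\end{equation}

Let $u:\X\to[-1,1]$ be deterministic and measurable. With $w_L$ from \eqref{eq:w}, put
\[
v:=\frac{c_1}L\int w_L(\cdot,z)u(z)\,d\mu(z),\qquad\chi:=1+v\cdot b .
\]
We take $c_1$ so small that $|v|\le1$. Then $\chi\ge0$ and $\dv v=c_1L^{-1}\Delta_Lu$. By \eqref{eq:meanzero}, $\E[\chi(x)\mid X]=1$.

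Let $\mathfrak c$ be the sum of the measure $\frac12r^p|\xi-\partial\pi|$ and the first marginal of $\rho^p\pi$. Its total mass is $\Cc_r(\pi)$. If $f$ is admissible for $W(g)$ and $\varphi:=f-g$, then $[\varphi]\le\rho^p-[g]$. Therefore
\begin{equation}\label{eq:three}
\ip\xi{\chi\varphi}\le\int\chi\,d\mathfrak c-\int\chi(x)[g]\,d\pi+\sup_{\varphi'}\int[\chi]\,\varphi'(y)\,d\pi,
\end{equation}
where $\varphi'$ ranges over functions in $2\Hc$ bounded by $r^p$. The right side does not depend on $f$, and averaging the left side over $O$ gives $\ip\xi\varphi$. As $\E\ip\xi g=0$, the expectation of the right side bounds $\E W(g)$. We treat its three terms in turn.

By (S), the vector measure $\E[b\,\mathfrak c]$ vanishes. The first term thus has mean $\E\,\Cc_r(\pi)\le e(r)+Cs_r$.

Again by (S), $\E\int[g]\,d\pi=0$ and $\E\int v(x)\cdot b(x)\,g(x)\,d\pi=0$. The second term, including its sign, therefore has mean $\E\int v(x)\cdot b(x)\,g(y)\,d\pi$. Taylor's formula along the geodesic gives
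\[
v(x)\cdot b(x)=v(y)\cdot\mathbf b+\nabla_{\mathbf z}v(y)\cdot\mathbf b+O\big(\rho^2\,\omega(y)\big),
\]
where $\omega(y)$ is the maximum of $|\nabla^2v|$ within distance $2r$ of $y$. By \eqref{eq:w}, $\int\omega\,d\mu\le CL^{-2}\|u\|_1$. By (S), the expected second marginals of $\mathbf b\,\pi$ and $(\mathbf z\otimes\mathbf b)\,\pi$ are $0$ and $\frac J2\mathrm{Id}\,\mu$. That of $\rho^2\pi$ is at most $CMr\mu$ by \eqref{eq:plan}. Hence the mean of the second term is at most
\[
\frac J2\int g\dv v\,d\mu+C\frac{MrR^p}{L^2}\|u\|_1\le\frac{c_1J}{2L}\int u\,\Delta_Lg\,d\mu+C\frac{Mr^p}L\|u\|_1 .
\]
Here we used $rR^p/L\le CrR^{p-1}\le Cr^p$.

For the third term put $\beta_z:=L^{-1}w_L(\cdot,z)\cdot b$ and $Q(z):=\sup_{\varphi'}\int[\beta_z]\,\varphi'(y)\,d\pi$. The term is at most $c_1\int|u|Q\,d\mu$. Choosing an optimal $\varphi'$ for each $z$, Lemma~\ref{lem:glue} and \eqref{eq:plan} give $\E\int Q\,d\mu\le CMr^p/L$. By invariance, $\E Q(z)$ does not depend on $z$. So the third term has mean at most $CMr^pL^{-1}\|u\|_1$.

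Finally, take $u=-\sign\Delta_Lg$ where $|\Delta_Lg|$ exceeds a large multiple of $r^p$, and $u=0$ elsewhere. This proves \eqref{eq:W}.

\emph{Step 4: little mass remains unmatched.} The set $\{g\in\Hc:|g|\le R^p/2\}$ has an $r^p/2$-net for the uniform norm with logarithmic cardinality at most $Cr^{-2}\log M$. Let $f$ maximise $F_R$ and let $g$ be a closest point of the net, so that $F_r\le F_R\le W(g)$. One observation changes $W$ by at most $CR^p/\sqrt N$. Applying (B) over the net, and then \eqref{eq:W} and $|\Delta_L(f-g)|\le r^p$, we obtain
\[
\E\int\big(|\Delta_Lf|-Cr^p\big)_+\,d\mu\le C\frac LM\Big(s_r+\frac{R^p}r\sqrt{\log M}\Big)\le CR^p\,\frac LR\,M^{-4/5}.
\]
As $|\Delta_Lf|\le R^p$, the same bound with $R^{2p}$ in place of $R^p$ holds for the square of the integrand.

Let $U$ be given by Lemma~\ref{lem:U} with $\ell=R$. Telescoping gives
\[
\ip U{P_{\gamma R}^2f}=\sum_{\gamma R\le L<L_1}\ip{(P_L+P_{2L})U}{\Delta_Lf}+\ip{P_{L_1}U}{P_{L_1}f}.
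\]
We bound $|\Delta_Lf|$ by $Cr^p+(|\Delta_Lf|-Cr^p)_+$ and apply \eqref{eq:U} and the Cauchy--Schwarz inequality:
\[
\frac{R^p}4\E\|U\|_1\le\eta+Cr^p\log M\;\E\|U\|_1+C\sum_{L\ge\gamma R}\frac{R^p}L\Big(\frac LR\Big)^{1/2}M^{-2/5}+C\frac{R^p}{L_1}.
\]
The second term on the right is absorbed by the left side, because $(r/R)^p\log M\to0$ as $M\to\infty$. Hence $R^p\,\E\|U\|_1\le CR^{p-1}M^{-2/5}+C\eta$. The first inequality in \eqref{eq:U} completes the proof as $\eta\to0$.
\end{proof}

\subsection{Conclusion of the Multiscale Argument}

\begin{theorem}\label{thm:key}
There is a constant $C=C(p)$ such that $K_\ell^*\le C$ for every $N$, every choice of signs and every scale $\ell$.
\end{theorem}

\begin{proof}
By \eqref{eq:star} it suffices to bound $K_\ell$. Let $M$ be a large constant depending only on $p$. Suppose that $K_\ell>M$ for some scale, and let $\ell_*$ be the smallest such scale, which exists by \eqref{eq:crude}. By \eqref{eq:star}, $K_\ell^*\le3M$ for all $\ell\le\ell_*$. By \eqref{eq:crude}, $K_\ell\ge M/2$ for all scales in $[2^{-cM}\ell_*,\ell_*]$, and these scales exceed $N^{-1/2}$.

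Remove $C\log M$ scales from each end of this range. On the remaining scales Lemma~\ref{lem:rigid} gives $a_\ell\le CM^{-2/5}$. Let $\tau$ be a power of two within a factor two of $M^{-7/10}$. Whenever $R$ and $\tau^mR$ lie in the remaining range, Lemma~\ref{lem:gain} yields
\[
K_R\le K_{\tau^mR}-cM^{-7/20}+CM^{-2/5}\log M\le K_{\tau^mR}-\tfrac c2M^{-7/20}.
\]
Each such step spans $O(\log M)$ scales, so it can be repeated $cM/\log M$ times. We start from a value at most $M$. By \eqref{eq:crude}, the last $O(\log M)$ scales up to $\ell_*$ add at most $C\log M$. Thus
\[
K_{\ell_*}\le M-c\,\frac{M^{13/20}}{\log M}+C\log M<M
\]
for large $M$, a contradiction.
\end{proof}

\section{Limit Distributions and Optimal Plans}\label{sec:limits}

\subsection{Fluctuations of the Empirical Cost}

Theorem~\ref{thm:key} implies that a perturbation of the sampling distribution of size $t/\sqrt N$ shifts the mean of $T$ linearly in $t$, up to an error that does not depend on $N$.

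\begin{proposition}\label{prop:shift}
Let $h$ be a finite signed measure of mass zero and let $\eta>0$. There is a constant $C_{h,\eta}$ with the following property. Suppose that $t\ge0$ and that all $\mu+\varepsilon_ith/\sqrt N$ are probability measures. If $\E'$ denotes expectation when the $X_i$ are independent with these laws, then
\[
\E'T\ge\E T+t(\|h\|-\eta)-C_{h,\eta}.
\]
\end{proposition}

\begin{proof}
Choose a smooth $g$ with H\"older constant less than one and $\ip hg\ge\|h\|-\eta/3$. It is obtained by shrinking a maximiser slightly and averaging it over isometries close to the identity. Since $s_\ell\to\infty$ as $\ell\to0$, every sufficiently small scale satisfies $B:=[g]/s_\ell\in\Bc_\ell$. Since $[g]=O(\rho)$ and the H\"older constant is less than one, it also satisfies $\rho^p-[g]\ge\ell^p$ outside $D_\ell$. Fix such a scale with $\ell^p|h|_{TV}\le\eta/3$. Then $g+\Fc_\ell(B)\subset\Hc$. By Theorem~\ref{thm:key} and \eqref{eq:tail},
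\[
\E\|\xi+th\|\ge\E F_\ell(B)+t\big(\|h\|-\tfrac{2\eta}3\big)\ge\E T-Cs_\ell+t\big(\|h\|-\tfrac{2\eta}3\big).
\]

Couple each $X_i\sim\mu$ maximally with $X_i'\sim\mu+\varepsilon_ith/\sqrt N$, independently over $i$. Let $\xi'$ be formed from the $X_i'$, still centred by $\mu$. The measure $\xi'-\xi-th$ has mean zero and expected total variation at most $2t|h|_{TV}$. Its integral against a fixed $f\in\Hc$ has variance at most $C$. Modulo constants, $\Hc$ is totally bounded in the uniform norm. Passing to a finite net gives $\E\|\xi'-\xi-th\|\le t\eta/3+C_{h,\eta}$, and the claim follows.
\end{proof}

We can now prove the main result. Put $\sigma^2:=\max_{f\in\Hc}\Var_\mu f$.

\begin{theorem}\label{thm:main}
Let $p\in(0,1)$ and let $\mu$ be uniform on $S^2$ or $S^1\times S^1$. Let $T_n$ be either $\sqrt n\,OT_p(\hat\mu_n,\mu)$ or $\sqrt{n/2}\,OT_p(\hat\mu_n,\hat\mu_n')$, for independent samples from $\mu$. Then
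\[
0<\liminf_{n\to\infty}\Var T_n\le\sup_n\Var T_n\le\sigma^2/2 .
\]
The sequence $T_n-\E T_n$ is tight, and every weak limit point $Z$ satisfies \eqref{eq:intro}. Moreover, $Z$ is not infinitely divisible.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} As a function of a single observation, $\sqrt N\,T$ belongs to $\Hc$. Its conditional variance given the other observations is therefore at most $\sigma^2$. By invariance $\E[T\mid X_i]$ is constant, so the Hoeffding decomposition $T=\sum_ST_S$ has no terms of order one. Hence
\[
2\Var T\le\sum_S|S|\,\E T_S^2=\sum_{i=1}^N\E\Var(T\mid X_j,\,j\ne i)\le\sigma^2 .
\]
Likewise, the increments of the Doob martingale of $T$ are bounded by $C/\sqrt N$ and have conditional variance at most $\sigma^2/N$. For every fixed $u\in\R$ it follows that
\[
\E e^{u(T-\E T)}\le\exp\big(u^2\sigma^2/2+o(1)\big).
\]
This gives tightness, convergence of variances along weakly convergent subsequences, and $\Prb(\pm Z>x)\le e^{-x^2/(2\sigma^2)}$ for $x>0$.

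\emph{Lower bound.} Let $f\in\Hc$ have mean zero and variance $\sigma^2$, and put $h:=f/\sigma$. Then $\|h\|_2=1$ and $\|h\|\ge\ip hf=\sigma$. Fix $t>0$ and $\eta\in(0,\sigma)$. For large $N$ let $\Prb'$ be the law in Proposition~\ref{prop:shift}. The variance of $T$ under $\Prb'$ is at most $C$, by bounded differences. So there is a constant $C_\eta$, independent of $t$ and $N$, such that
\[
\mathcal A:=\{T-\E T\ge t(\sigma-\eta)-C_\eta\}
\]
has $\Prb'$-probability at least $3/4$. Under $\Prb'$, the mean and variance of $\log(d\Prb'/d\Prb)$ tend to $t^2/2$ and $t^2$. For large $N$ this log-likelihood is thus at most $t^2/2+2t$ with $\Prb'$-probability at least $1/2$. It follows that $\Prb(\mathcal A)\ge\frac14e^{-t^2/2-2t}$. By the portmanteau theorem,
\[
\Prb\big(Z\ge t(\sigma-\eta)-C_\eta\big)\ge\tfrac14e^{-t^2/2-2t}\qquad\text{for all }t>0 .
\]
Letting $t\to\infty$ and then $\eta\to0$ proves the tail asymptotics in \eqref{eq:intro}. In particular no limit point is constant, so $\liminf_n\Var T_n>0$.

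An infinitely divisible law with sub-Gaussian tails is normal \cite[Theorem 26.1]{Sato}. A normal law with the tail in \eqref{eq:intro} has variance $\sigma^2$, whereas $\Var Z\le\sigma^2/2$.
\end{proof}

\begin{remark}
Let $f_n$ be any optimal dual potential for $T_n$. Replacing one observation decreases $T_n$ by at most $(\max f_n-\min f_n)/\sqrt N$. The Efron--Stein inequality gives $\Var T_n\le\E(\max f_n-\min f_n)^2$. So the empirical potentials do not become constant as $n\to\infty$, although the two measures converge to each other.
\end{remark}

\subsection{Lengths of the Optimal Routes}

\begin{theorem}\label{thm:plan}
In the setting of Theorem~\ref{thm:main}, let $\hat\pi_n$ be any measurable choice of an optimal coupling. There are $c,C>0$, depending only on $p$, such that
\[
\frac c{\sqrt n\,\ell}\le\E\,\hat\pi_n(\rho>\ell)\le\frac C{\sqrt n\,\ell}\qquad\text{for all }n^{-1/2}\le\ell\le c .
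\]
In particular, $\E\int\rho\,d\hat\pi_n$ is of order $n^{-1/2}\log n$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Multiply $\hat\pi_n$ by $\sqrt n$ or $\sqrt{n/2}$ to obtain a measure $\pi$ with $\partial\pi=\xi$ and $\int\rho^p\,d\pi=T$. Since $F_\ell\le\int\min(\rho,\ell)^p\,d\pi$, we have
\[
(2^p-1)\ell^p\,\pi(\rho>2\ell)\le T-F_\ell .
\]
The upper bound follows from \eqref{eq:tail}.

For the lower bound let $\ell\ge N^{-1/2}$ be a scale and let $\pi'$ be the restriction of $\pi$ to $D_\ell$. Then $\Cc_\ell(\pi')\le T$. By \eqref{eq:current}, \eqref{eq:tail} and Theorem~\ref{thm:key}, $\E\sup_{B\in\Bc_\ell}\int B\,d\pi'\le C$.

Let $L:=2^j\ell\le\ell_1$ for a large integer $j$. If $f$ is $1$-Lipschitz for $\rho$, then $g:=(P_\ell-P_L)f$ satisfies $|g|\le2L$, $|\nabla g|\le C$ and $|\nabla^2g|\le C/\ell$. Hence $[g]\in C\Bc_\ell$. From $\ip\xi g=\int[g]\,d\pi$ we obtain
\begin{equation}\label{eq:band}
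\E\sup_{\operatorname{Lip}f\le1}\ip\xi{(P_\ell-P_L)f}\le C+4L\,\E\,\pi(\rho>2\ell),
\end{equation}
with $C$ independent of $j$.

We show that the left side is at least $c\sqrt j$. Let $w:=\sum_{\ell\le\ell'<L}w_{\ell'}$ and $V:=\int w(\cdot,y)\,d\xi(y)$. Radial fields are gradients, so $V=\nabla u$ for a smooth $u$, and $\dv V=(P_\ell-P_L)\xi$. By the divergence theorem, $|w|\le C/\max(\rho,\ell)$ everywhere, $|w|\ge c/\rho$ for $\ell\le\rho\le cL$, and $w=0$ for $\rho\ge L$. By (S), $\int w(x,y)\,d\mu(y)=0$. Hence
\[
\E|V(x)|^2\ge cj,\qquad\E|V(x)|^4\le Cj^2+\frac{Cj}{N\ell^2}\le Cj^2 .
\]
We use the standard Lipschitz truncation, as in \cite{AST}: for every $a>0$ there is an $a$-Lipschitz function $\tilde u$ with $\mu(u\ne\tilde u)\le Ca^{-4}\int|\nabla u|^4\,d\mu$. Take $a=A\sqrt j$. Since $\nabla\tilde u=V$ almost everywhere on $\{u=\tilde u\}$, H\"older's inequality gives
\[
\E\int V\cdot\nabla\tilde u\,d\mu\ge\E\int|V|^2\,d\mu-\E\int_{\{u\ne\tilde u\}}\big(|V|^2+a|V|\big)\,d\mu\ge cj-\frac{Cj}{A^2}.
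\]
For a large constant $A$, the choice $f=-\tilde u/a$ proves the claim. Fixing $j$ large in \eqref{eq:band} now gives $\E\,\pi(\rho>2\ell)\ge c/\ell$, which is the lower bound. The last assertion follows by integrating over $\ell$.
\end{proof}

The smallest possible mean displacement is of order $(\log n/n)^{1/2}$ \cite{AKT}. Every exponent $p<1$ therefore lengthens the routes, on average, by a factor of order $\sqrt{\log n}$.

\section{Testing for Uniformity}\label{sec:test}

Consider the hypothesis that an i.i.d.\ sample on $S^2$ or $S^1\times S^1$ is drawn from the uniform distribution $\mu$.

\begin{Test}
Fix $p\in(0,1)$ and a level $\alpha\in(0,1)$. Reject uniformity if $\sqrt n\,OT_p(\hat\mu_n,\mu)$ exceeds its $(1-\alpha)$-quantile $q_n$ under $\mu$.
\end{Test}

The hypothesis is simple, so $q_n$ can be simulated without knowledge of a limit law.

\begin{theorem}\label{thm:test}
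Let $\nu\ne\mu$ be a fixed probability measure on $\X$, and suppose that the sample is drawn from $(1-\epsilon_n)\mu+\epsilon_n\nu$. If $\sqrt n\,\epsilon_n\to\infty$, then the power of the test tends to one.
\end{theorem}

\begin{proof}
By Chebyshev's inequality, $q_n\le\E T_n+\sigma/\sqrt\alpha$. Apply Proposition~\ref{prop:shift} with $h=\nu-\mu$, $t=\sqrt n\,\epsilon_n$ and $\eta=\|h\|/2$. It shows that $\E'T_n-q_n\to\infty$. The variance of $T_n$ under the alternative is at most $C$, by bounded differences.
\end{proof}

The rate cannot be improved in general. If $\nu$ has a bounded density and $\sqrt n\,\epsilon_n$ stays bounded, then the null and the alternative are mutually contiguous, and no test of level $\alpha$ has power tending to one.

\section{Discussion and Outlook}\label{sec:out}

For concave powers of the geodesic distance, the mean and the fluctuations of the empirical cost behave very differently on the sphere and the torus. The mean is produced by routes of length about $n^{-1/2}$. The fluctuations are as large as the cost of the macroscopic routes, which carry a mass of order $n^{-1/2}$.

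The main open question is whether $T_n-\E T_n$ converges along the full sequence. Our estimates are uniform over scales, but they do not exclude a dependence on $\log n$ that oscillates forever. A second question concerns non-uniform densities and other surfaces, since we used symmetry in Lemmas~\ref{lem:U}, \ref{lem:hom} and~\ref{lem:rigid}. Finally, Lemma~\ref{lem:gain} is specific to dimension two, where the profit \eqref{eq:profit} does not depend on the size of the rectangles. Whether root-$n$ fluctuations occur on $S^3$ for small $p$ would have to be decided by a different argument.

\end{document}
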